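# How Many Eigenvalues Make SHANG++ Optimal? Quadratic Minimization under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multiplicative noise of level $\sigma$, the SHANG++ method of Yu, Chen and Feng converges with factor $1-1/((1+\sigma^2)\sqrt\kappa)$ per stochastic gradient, where $\kappa$ is the condition number. We study how far this can be improved for quadratics whose Hessian has $n$ distinct eigenvalues. Without noise, conjugate gradients would stop after $n$ steps. The dimension is unrestricted, algorithms may be randomized and know the eigenvalues and $\sigma$, and only oracle calls are counted. For $\sigma\ge1/\kappa$, we construct a spectrum with $n=O(\log^3\kappa)$ on which the exponential rate of SHANG++ is optimal up to a constant factor, even for Gaussian noise. For $\sigma\ge1/\log\kappa$ and $\sqrt{\log\kappa}\ll n\ll\log^3\kappa/\log\log\kappa$, we determine the worst-case cost with the sharp constant in the exponent. In particular, if also $n\ll\log^2\kappa$, halving the mean squared error costs
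$$(1+\sigma^2)\exp\Big((1+o(1))\big(\tfrac92\,n\log\kappa\big)^{1/3}\Big)$$
oracle calls.

**Keywords:** Multiplicative noise scaling; Stochastic acceleration; Lower bounds; Conjugate gradients; Potential theory

## 1. Introduction

Quadratic minimization is the basic model problem for accelerated methods. The objective is
$$f(x)=\tfrac12\langle A(x-x^\star),x-x^\star\rangle,\qquad x\in\mathbb R^d,\tag{1.1}$$
where $A$ is symmetric with eigenvalues in $[\mu,L]$, $\mu>0$, and $\kappa=L/\mu$. A stochastic method sees only random estimates $g(x)$ of $\nabla f(x)$. We consider errors proportional to the gradient.

**Definition 1.1 (Multiplicative noise scaling, MNS).** An oracle satisfies MNS with level $\sigma$ if, at every call and conditionally on the past $\mathcal F$,
$$\mathbb E[g(x)\mid\mathcal F]=\nabla f(x),\qquad \mathbb E\big[\|g(x)-\nabla f(x)\|^2\mid\mathcal F\big]\le\sigma^2\|\nabla f(x)\|^2 .$$

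The simplest isotropic example is the *Gaussian oracle*
$$g(x)=\nabla f(x)+\sigma\|\nabla f(x)\|\,\xi,\qquad \xi\sim\mathcal N(0,I_d/d),\tag{1.2}$$
with a fresh $\xi$ at each call.

Acceleration under MNS was established by Vaswani et al. [2] and Gupta et al. [3]. Yu, Chen and Feng [1, Theorem 2.2] proved that SHANG++ has convergence factor $1-1/((1+\sigma^2)\sqrt\kappa)$ on smooth strongly convex functions.

For exact gradients, the order $\sqrt\kappa$ is optimal [4], also among randomized algorithms [6, 7]. A further factor $1+\sigma^2$ can be obtained by masking, as in [8]: the oracle returns $(1+\sigma^2)\nabla f(x)$ with probability $1/(1+\sigma^2)$ and zero otherwise. Such examples need $\Omega(\sqrt\kappa)$ distinct eigenvalues. Indeed, with $n$ distinct eigenvalues, conjugate gradients (CG) finishes after $O((1+\sigma^2)n)$ expected calls to the masked oracle. These bounds therefore leave room for an exponential improvement over SHANG++ on structured spectra.

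There is evidence that such structure is fragile. Greenbaum [9] related finite-precision CG to polynomial approximation on small intervals around the eigenvalues. Musco, Musco and Sidford [10] showed that this approximation problem can require degree $\Omega(\kappa^{1/5})$ with polylogarithmically many intervals. Their result concerns polynomials and is not an oracle lower bound. Potential theory is the standard tool for these questions [11]. Kelner et al. [12] applied it to spectra with several scales. Vasin and Gasnikov [13] applied it to linear-span methods with deterministic relative errors, which are biased and so do not satisfy MNS.

Our goal is to determine what a small number of distinct eigenvalues is worth under MNS, over all algorithms and in unrestricted dimension. Our contributions are as follows.

1. For $\sigma\ge1/\kappa$, we show that $O(\log^3\kappa)$ distinct eigenvalues force $\Omega((1+\sigma^2)\sqrt\kappa\log(1/\varepsilon))$ calls to the Gaussian oracle (Theorem 2.1).
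2. For every known $n$-point spectrum, we give a mini-batch method. For $\sigma\ge1$ it is optimal up to a factor $O(n^2\log^2\kappa)$ (Theorem 2.2).
3. Our main result determines, up to a factor $1+o(1)$, how many eigenvalues are needed to force $(1+\sigma^2)T$ calls (Theorem 2.3). It assumes $\sigma\ge1/\log\kappa$, $\log T\gg\sqrt{\log\kappa}$ and $\log(\kappa/T^2)\gg\log\log\kappa$.

**Notation.** We write $\mathbb D_r=\{z\in\mathbb C:|z|<r\}$ and $\bar u(r)=\max_{|z|\le r}u(z)$. The letters $c,C$ denote positive absolute constants, and $a\ll b$ means $a/b\to0$. For a finite set $\Sigma\subset(0,\infty)$, the relative distance to $\Sigma$ is
$$D(z)=\min_{\lambda\in\Sigma}|1-z/\lambda|.$$
Standard facts on subharmonic functions can be found in [17].

Section 2 states the results with proof outlines. Section 3 compares the resulting rates. The complete proofs are in Section 4, and Section 5 concludes.

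## 2. Oracle Complexity under Multiplicative Noise

### 2.1 An information bound

Fix a finite set $\Sigma\subset[\mu,L]$. An algorithm is given $d,\Sigma,\sigma$ and $x_0$. It calls the gradient oracle $N$ times, at points chosen by any measurable and possibly randomized rule, and returns $\hat x$. Let $N_\varepsilon(\Sigma,\sigma)$ be the least $N$ such that, in every dimension, some algorithm guarantees
$$\mathbb E\|\hat x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$$
for every $x_0$, every objective (1.1) with eigenvalues in $\Sigma$, and every MNS oracle. Define $N^G_\varepsilon$ in the same way using only the Gaussian oracle. By [1, Theorem 2.2],
$$N^G_\varepsilon\le N_\varepsilon\le C(1+\sigma^2)\sqrt\kappa\,\log(2\kappa/\varepsilon).\tag{2.1}$$

All our lower bounds on $N^G_\varepsilon$ come from the following lemma.

**Lemma 2.1.** *Let $\sigma>0$, and let $(\rho_\lambda)_{\lambda\in\Sigma}$ be a probability vector with positive rational entries. Suppose $\mathcal I>0$ satisfies $u(0)\le\mathcal I$ for every nonnegative subharmonic function $u$ on $\mathbb C$ with*
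$$u(z)\le\log\Big(1+\frac{2|1-z/\lambda|^2}{\sigma^2\rho_\lambda}\Big)\qquad(z\in\mathbb C,\ \lambda\in\Sigma).\tag{2.2}$$
*Then $N^G_\varepsilon(\Sigma,\sigma)\ge\mathcal I^{-1}\log(1/\varepsilon)$ for $0<\varepsilon<1$.*

The proof shows that each call multiplies an information-like quantity by at most one plus a signal-to-noise ratio, much as in feedback coding [14]. We use this estimate at every complex $z$ simultaneously.

### 2.2 Optimality of SHANG++

**Theorem 2.1.** *Let $\kappa\ge e^4$. There is a set $\Sigma\subset[\mu,L]$ with $|\Sigma|\le C\log^3\kappa$ such that, for all $\sigma\ge1/\kappa$ and $0<\varepsilon<1$,*
$$N^G_\varepsilon(\Sigma,\sigma)\ge c\,(1+\sigma^2)\sqrt\kappa\,\log(1/\varepsilon).$$

This matches (2.1) for $\varepsilon\le1/\kappa$. The full proof is in Section 4.2.

*Proof outline.* Condition (2.2) makes $u$ small on tiny disks around the eigenvalues. We place $O(\log^3\kappa)$ disks so that they shield the origin as well as the whole interval $[\mu,L]$ does, up to a constant factor. This is the effect behind the Faraday cage [15] and the example of [10].

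### 2.3 A method adapted to the spectrum

Rescale so that $\max\Sigma=1$, and define
$$V(z)=\sup\big\{u(z):\ u\text{ subharmonic on }\mathbb D_8,\ u\le\min(D^2,\tfrac14)\big\},\qquad \Gamma=V(0).$$

**Algorithm 1.** The inputs are $\Sigma,\sigma,x_0$ and an integer $\tau\ge100$.

1. Let $q_0,\dots,q_\tau$, with $\deg q_k=k$, be the orthonormal polynomials for the area weight $W=e^{-\tau D^2}$ on $\mathbb D_2$. By symmetry we may take their coefficients real. If some $q_k(0)$ vanishes, perturb that constant term slightly. Put $p_k=q_k/q_k(0)$.
2. Define $h_{kj}$ and $B_{kj}(\lambda)$ by
$$1-p_k(z)=z\sum_{j<k}h_{kj}p_j(z),\qquad q_k(z)-q_k(\lambda)=\Big(1-\frac z\lambda\Big)\sum_{j<k}B_{kj}(\lambda)q_j(z).$$
3. For $k=1,\dots,\tau$, set $x_k=x_0-\sum_{j<k}h_{kj}\bar g_j$. Here $\bar g_j$ is the average of $M_j$ oracle calls at $x_j$, where
$$M_j=1+\Big\lfloor2\sigma^2\max_{\lambda\in\Sigma}\sum_{k>j}B_{kj}(\lambda)^2\Big\rfloor .$$
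4. Return the average of $x_0,\dots,x_\tau$ with weights proportional to $q_k(0)^2$.

**Theorem 2.2.** *Let $\kappa\ge2$, $\sigma>0$, $0<\varepsilon\le1/2$, and let $\Sigma\subset[\mu,L]$ have $n$ points. Then*
$$c\,\frac{\sigma^2}{n\Gamma}\log\frac1\varepsilon\ \le\ N^G_\varepsilon\ \le\ N_\varepsilon\ \le\ C\,\frac{(1+\sigma^2)\,n\log^2\kappa}{\Gamma}\log\frac1\varepsilon .$$
*The upper bound is attained by restarting Algorithm 1.*

*Proof outline.* The batch sizes let us absorb the noise into a weighted sum of squared gradients. Local estimates for the polynomials bound the total batch size. An $L^2$ extension theorem turns $V$ into a polynomial that gives the contraction. Details are in Section 4.3.

### 2.4 The sharp trade-off

Let $n_\star(T)$ be the least size of a set $\Sigma\subset[\mu,L]$ with $N_{1/2}(\Sigma,\sigma)\ge(1+\sigma^2)T$. For $\beta,w>0$, put
$$G_\beta(w)=\beta\tan\frac{\pi}{2+\beta w},\qquad \Theta(\beta)=\inf\Big\{\frac1{2\pi}\int_0^1y\,G_\beta(w(y))\,dy:\ w>0,\ \int_0^1w\le1\Big\}.$$
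The function $\Theta$ is continuous and nondecreasing, with $\Theta(0+)=8/(9\pi^2)$ and $\Theta(\infty)=2/9$; see Lemma 4.5.

**Theorem 2.3.** *Let $\kappa\to\infty$, and let $\sigma$ and $T$ vary so that*
$$\sigma\ge\frac1{\log\kappa},\qquad \frac{\log T}{\sqrt{\log\kappa}}\to\infty,\qquad \frac{\log(\kappa/T^2)}{\log\log\kappa}\to\infty .$$
*Then*
$$n_\star(T)=(1+o(1))\,\Theta(\beta)\,\frac{\log^3T}{\log(\kappa/T^2)},\qquad \beta=\frac{\log(\kappa/T^2)}{\log T}.$$
*The same formula holds if $n_\star$ is defined with $N^G_{1/2}$.*

*Proof outline.* Where $V$ has size $T^{-y}$, an eigenvalue constrains it only on a disk of relative radius about $\delta=T^{-y/2}$. We show that making $V$ fall by a factor $e^{\Delta}$, like $|z|^\gamma$, takes about $\pi^{-1}\Delta\tan(\pi\gamma)\log(1/\delta)$ such disks. A barrier proves that this many suffice. A Harnack inequality proves that they are necessary for every placement. Optimizing $\gamma=1/(2+\beta w(y))$ gives $\Theta$. The full proof is in Section 4.4.

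## 3. Comparison of Rates

Let $T_n$ be the largest value of $N_{1/2}(\Sigma,\sigma)/(1+\sigma^2)$ over $\Sigma\subset[\mu,L]$ with $|\Sigma|\le n$.

**Corollary 3.1.** *Let $\kappa\to\infty$ and $\sigma\ge1/\log\kappa$.*

1. *If $\sqrt{\log\kappa}\ll n\ll\log^2\kappa$, then $\log T_n=(1+o(1))\big(\tfrac92n\log\kappa\big)^{1/3}$.*
2. *If $n/\log^2\kappa\to a\in(0,\infty)$, then $T_n=\kappa^{\theta+o(1)}$, where $\theta\in(0,\frac12)$ is the unique solution of $\Theta(\theta^{-1}-2)\,\theta^3/(1-2\theta)=a$.*
3. *If $\log^2\kappa\ll n\ll\log^3\kappa/\log\log\kappa$, then*
$$T_n=\sqrt\kappa\,\exp\Big(-(1+o(1))\frac{\log^3\kappa}{18\pi^2n}\Big).$$

For example, with $n=\lfloor\log\kappa\rfloor$, CG needs $O(\log\kappa)$ exact gradients. Any fixed positive noise level raises the worst-case cost to $\exp\big((\sqrt[3]{9/2}+o(1))\log^{2/3}\kappa\big)$.

The exponent of $\kappa$ passes from $0$ to $1/2$ when $n$ has order $\log^2\kappa$. By part 3, the eigenvalue count in Theorem 2.1 is optimal up to a factor $O(\log\log\kappa)$ for $\sigma\ge1/\log\kappa$.

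## 4. Complexity Analysis

For a strictly lower triangular real matrix $H=(h_{kj})$, put
$$p(z)=(I+zH)^{-1}\mathbf 1,\qquad R(z)=(I+zH)^{-1}H .$$
Their entries are polynomials, and $p_k(0)=1$. The resolvent identity gives
$$p_k(z)=p_k(\lambda)+(\lambda-z)\sum_{j<k}R_{kj}(\lambda)p_j(z).\tag{4.1}$$

### 4.1 Proof of Lemma 2.1

Fix a budget $N$ and a large $d$ such that every $d\rho_\lambda$ is an integer. Let $A$ have eigenvalue $\lambda$ with multiplicity $d\rho_\lambda$, in a Haar-random eigenbasis. Write $P_\lambda$ for its spectral projections. Take $x_0=0$ and an independent $x^\star\sim\mathcal N(0,I_d/d)$. Denote the queries by $y_0,\dots,y_{N-1}$, the responses by $g_k$, and the output by $y_N$.

**Step 1: reduction to a span condition.** We may assume that
$$y_k\in\operatorname{span}\{g_0,\dots,g_{k-1},\zeta_0,\dots,\zeta_k\},\tag{4.2}$$
where the $\zeta_j\sim\mathcal N(0,I_d/d)$ are independent of each other, the instance and the noise. This is a standard rotation argument; compare [5, 6].

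To see it, take an independent Haar orthogonal matrix $Q$. When the algorithm proposes $\tilde y_k$, use $y_k=Q\tilde y_k$, and return $Q^{\mathsf T}g_k$ to the algorithm. The instance and noise have a rotation-invariant law, so the law of the error is unchanged.

Now sample $Q$ only as it is used. Before step $k$, its inverse has been revealed on $\mathcal U=\operatorname{span}\{y_j,g_j:j<k\}$, and $Q$ is uniform among the consistent orthogonal matrices. Hence $y_k$ is a vector of $\mathcal U$ plus a multiple of a fresh uniform unit vector in $\mathcal U^\perp$. Generate that vector by projecting $\zeta_k$ onto $\mathcal U^\perp$ and normalizing. Induction gives (4.2).

For large $d$, the law of large numbers gives the following event probability at least $1/2$: for each $\lambda$, the projections under $P_\lambda$ of
$$x^\star,\ \xi_0,\dots,\xi_{N-1},\ \zeta_0,\dots,\zeta_N$$
have Gram matrix at least $\frac12\rho_\lambda I$. Fix an outcome in this event. The next step is deterministic, so the coefficients in (4.2) may depend on the outcome arbitrarily.

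**Step 2: the recursion.** Write $y_k=-\sum_{j<k}h_{kj}g_j$ plus a combination of the $\zeta_j$. Put $e_k=y_k-x^\star$ and $s_k=\sigma\|Ae_k\|$, so that $g_k=Ae_k+s_k\xi_k$. Solving the triangular system in each eigenspace gives
$$P_\lambda e_k=-p_k(\lambda)P_\lambda x^\star-\sum_{j<k}R_{kj}(\lambda)s_jP_\lambda\xi_j+(\text{a combination of the }P_\lambda\zeta_j).$$
Therefore
$$\|P_\lambda e_k\|^2\ge\frac{\rho_\lambda}2\Big(p_k(\lambda)^2+\sum_{j<k}s_j^2R_{kj}(\lambda)^2\Big).$$
Together with (4.1) at $z=0$, this shows inductively that every $s_k$ is positive.

Set $Z_k=1+|z-\lambda|^2\sum_{j<k}|p_j(z)|^2/s_j^2$. The Cauchy–Schwarz inequality in (4.1) yields
$$|p_k(z)|^2\le\frac2{\rho_\lambda}\|P_\lambda e_k\|^2Z_k .$$
Since $\|P_\lambda e_k\|\le s_k/(\sigma\lambda)$, we obtain
$$Z_{k+1}\le Z_k\Big(1+\frac{2|1-z/\lambda|^2}{\sigma^2\rho_\lambda}\Big).$$
As $Z_0=1$, it follows that
$$\frac{\rho_{\min}|p_N(z)|^2}{2\|e_N\|^2}\le\Big(1+\frac{2|1-z/\lambda|^2}{\sigma^2\rho_\lambda}\Big)^N\qquad(z\in\mathbb C,\ \lambda\in\Sigma).$$
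Applying $N^{-1}\log^+$ to the left side gives a nonnegative subharmonic function satisfying (2.2). Its value at zero is at most $\mathcal I$, so $\|e_N\|^2\ge\frac12\rho_{\min}e^{-N\mathcal I}$. For $N=0$ this follows directly from the last display.

**Step 3: restarting.** Suppose accuracy $\varepsilon$ is attainable with $N$ calls in every dimension. After $r$ restarts, the mean squared error is at most $\varepsilon^r\mathbb E\|x^\star\|^2=\varepsilon^r$. Steps 1 and 2 with budget $rN$ give $\varepsilon^r\ge\frac14\rho_{\min}e^{-rN\mathcal I}$. Take $r$th roots and let $r\to\infty$. ∎

### 4.2 Proof of Theorem 2.1

We first construct the barrier.

**Lemma 4.1.** *Let $0<\gamma<\frac12$, $0<\delta<1$ and $b\ge12a>0$. There is a set $\Sigma\subset[a,b]$ with*
$$|\Sigma|\le\frac{\tan\pi\gamma}{\pi}\Big(1+\gamma\log\frac ba\Big)\Big(\log\frac1\delta+\frac4\gamma\Big)\tag{4.3}$$
*and the following property. If $u\ge0$ is subharmonic on $\mathbb C$ and $u\le\alpha$ on $\{D\le\delta\}$, then for every $r\ge b$,*
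$$\bar u(a)\le\alpha+\frac{28}\gamma\Big(\frac ab\Big)^\gamma\frac{\bar u(r)}{\log(er/b)}.\tag{4.4}$$

*Proof.* Scale to $a=1$. Put
$$m(t)=1+(t-1)^\gamma\quad(t\ge1),\qquad \eta=\frac{\pi\cot\pi\gamma}{\log(1/\delta)+2/\gamma}.$$
We use $\pi\cot\pi\gamma\le1/\gamma$ and $\pi/\sin\pi\gamma\le2/\gamma$. In particular, $\eta\le\frac12$.

For $j\ge0$, define $\lambda_j$ by $m(\lambda_j)=(1+\eta)^j$. The measure $dm$ gives $[\lambda_j,\lambda_{j+1}]$ the mass $m_j=\eta\,m(\lambda_j)$. Let $\Sigma=\{\lambda_0,\dots,\lambda_{n-1}\}$ consist of the points not exceeding $b/6$. From $(1+\eta)^{n-1}\le2b^\gamma$ we get $n\le1+(1+\gamma\log b)(1+1/\eta)$. This implies (4.3), because $\tan\pi\gamma\ge\pi\gamma$. Also,
$$m_{\rm tot}:=\sum_{j<n}m_j=(\lambda_n-1)^\gamma\ge(b/12)^\gamma\ge b^\gamma/4 .$$

For $x\ge1$, the substitution $t=1+s$ and two classical integrals give
$$\int_1^\infty\log\Big|1-\frac xt\Big|\,dm(t)=\int_0^\infty\Big[\log\Big|1-\frac{x-1}s\Big|-\log\Big(1+\frac1s\Big)\Big]ds^\gamma=\pi\cot(\pi\gamma)(x-1)^\gamma-\frac\pi{\sin\pi\gamma}.$$

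Let $\omega_x(t)=\log\max(|1-x/t|,\delta)$. It is nonincreasing for $t<x$. For $t>x$ it rises from $\log\delta$ to $0$, with $0\le\omega_x'(t)\le x/(t(t-x))$. Moreover $m(t)\le m(x)+(t-x)^\gamma$ there. Comparing on each interval $[\lambda_j,\lambda_{j+1}]$, we find
$$\begin{aligned}
\int_1^\infty\omega_x\,dm-\sum_{j\ge0}m_j\omega_x(\lambda_j)
&\le\eta\int_x^\infty m(t)\,\omega_x'(t)\,dt\\
&\le\eta\Big(m(x)\log\frac1\delta+\frac{\pi x^\gamma}{\sin\pi\gamma}\Big)\le\pi\cot(\pi\gamma)\,m(x).
\end{aligned}$$
The last step uses $x^\gamma\le m(x)$. Since $\omega_x(t)\ge\log|1-x/t|$, we conclude that
$$\sum_{j\ge0}m_j\omega_x(\lambda_j)\ge-\pi\cot\pi\gamma-\frac\pi{\sin\pi\gamma}\ge-\frac3\gamma .$$
This also holds for $0\le x<1$, since then $\omega_x\ge\omega_1$ on $[1,\infty)$. For $x\le b/3$, the terms with $j\ge n$ are nonpositive and may be dropped.

Define
$$v(z)=\frac3\gamma+\sum_{j<n}m_j\log|1-z/\lambda_j|.$$
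This function is harmonic off $\Sigma$, and it satisfies three bounds.

- On $\{D=\delta\}$ we have $|z|\le b/3$ and $\log|1-z/\lambda_j|\ge\omega_{|z|}(\lambda_j)$ for $j<n$. Hence $v\ge0$.
- On $|z|=r\ge b$ we have $v\ge m_{\rm tot}\log(6r/b-1)\ge\frac14b^\gamma\log(er/b)$.
- On $|z|\le1$, the relation $m_j=(1+\eta)m_{j-1}$ gives
$$v\le\frac3\gamma+\eta\log2+(1+\eta)\int_1^\infty\log\Big(1+\frac1t\Big)dm(t)\le\frac7\gamma .$$

The maximum principle on $\mathbb D_r\cap\{D>\delta\}$ gives $u\le\alpha+4b^{-\gamma}v\,\bar u(r)/\log(er/b)$ there. The third bound yields (4.4). ∎

Apply the lemma with $a=\mu$, $b=L$, $\gamma=\frac12-1/\log\kappa$ and $\delta=\kappa^{-2}$. Add the point $L$ to the resulting set. By (4.3), its size is $n\le C\log^3\kappa$. Let $\rho$ be the average of the uniform distribution on this set and the point mass at $L$.

If $u\ge0$ satisfies (2.2), we may take $\alpha=4n\kappa^{-4}/\sigma^2$. Furthermore, $\bar u(L)\le16/\sigma^2$, and $\bar u(r)\le2\log r+O(1)$ as $r\to\infty$. Using (4.4) with $r=L$ and with $r\to\infty$ gives
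$$u(0)\le\frac{4n}{\kappa^4\sigma^2}+\frac{C}{\sqrt\kappa}\min\Big(2,\frac{16}{\sigma^2}\Big)\le\frac{C}{(1+\sigma^2)\sqrt\kappa}$$
for $\sigma\ge1/\kappa$. Lemma 2.1 completes the proof. ∎

### 4.3 Proof of Theorem 2.2

Throughout this subsection, $\max\Sigma=1$ and $\Sigma\subset[1/\kappa,1]$.

**Lemma 4.2.**

1. *$V$ is subharmonic, $0\le V<\frac14$, and $V$ is harmonic on the open set $\{V<D^2\}$. Every subharmonic $u\le D^2$ on $\mathbb D_8$ satisfies $u\le324V$.*
2. *$\Gamma\ge c/\kappa$, $V(-4)\ge c$, and $V(-1/(4\kappa))\le3\Gamma$.*
3. *$\bar V(r)=V(-r)$ for $0<r<8$. The function $\phi(s)=\log V(-e^s)$ is nondecreasing and $2$-Lipschitz for $s\le\log4$.*

*Proof.* (1) The obstacle $\min(D^2,\frac14)$ is continuous. Hence the upper semicontinuous regularization of $V$ is admissible and equals $V$. The zero function is admissible, and $V(1)=0$, so $0\le V<\frac14$ by the maximum principle. Near a point with $V<D^2$, Poisson modification on a small disk is admissible, so $V$ is harmonic there. Finally, $D\le|1-z|\le9$ on $\mathbb D_8$, so $u/324$ is admissible.

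(2) Both $\frac12\operatorname{Re}(\frac1{2\kappa}-z)$ and $\log(|z|/2)$ are at most $D^2$. Indeed, where the first is positive, $D\ge\frac12$ and $D\ge\operatorname{Re}(\frac1{2\kappa}-z)$. Where the second is positive, $D\ge|z|-1\ge1$. Part (1) gives the two lower bounds. On $\mathbb D_{1/(2\kappa)}$ we have $D>\frac12$, so $V$ is harmonic there. Harnack's inequality gives the third bound.

(3) Let $|z_0|=r$ and $z_0\ne-r$. Let $z\mapsto z^*$ be the reflection exchanging $z_0$ and $-r$. Its axis passes through zero. Let $\mathcal H$ be the open half-plane bounded by this axis that contains $-r$. The positive real axis lies on the other side, so $D(z^*)\le D(z)$ on $\mathcal H$.

Define $\tilde V(z)=\max(V(z),V(z^*))$ on $\mathcal H\cap\mathbb D_8$ and $\tilde V=V$ elsewhere in $\mathbb D_8$. This function is upper semicontinuous, lies below the obstacle, and is subharmonic off the axis. On the axis it satisfies the submean inequality, because $\tilde V\ge V$ with equality there. Thus $\tilde V\le V$, and $V(z_0)\le V(-r)$. The maximum principle now gives $\bar V(r)=V(-r)$ and the monotonicity of $\phi$.

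For $r\le4$, $V$ is positive and harmonic on the disk $|z+r|<r$, where $D\ge1$. The gradient form of Harnack's inequality gives $|\phi'|\le2$. ∎

Take $\rho$ uniform. Then (2.2) implies $u\le2nD^2/\sigma^2$, so $u(0)\le648n\Gamma/\sigma^2$. Lemma 2.1 gives the lower bound in Theorem 2.2.

For the upper bound, put $K(z)=\sum_{k\le\tau}|q_k(z)|^2$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma 4.3.** *For any real polynomials $q_k$ with $\deg q_k=k$ and $q_k(0)\ne0$, steps 2–4 of Algorithm 1 use at most $\tau+2\sigma^2\sum_{\lambda\in\Sigma}\|B(\lambda)\|_F^2$ calls, and*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\max_\Sigma K}{K(0)}\|\nabla f(x_0)\|^2 .$$

*Proof.* The count follows from the definition of $M_j$. The errors $\epsilon_j=\bar g_j-\nabla f(x_j)$ are martingale differences with $\mathbb E\|\epsilon_j\|^2\le\sigma^2M_j^{-1}\mathbb E\|\nabla f(x_j)\|^2$. These moments are finite by induction. Solving the recursion gives
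$$x_k-x^\star=p_k(A)(x_0-x^\star)-\sum_{j<k}R_{kj}(A)\epsilon_j .$$
By (4.1), $B_{kj}(\lambda)=\lambda R_{kj}(\lambda)q_k(0)/q_j(0)$. Therefore
$$q_k(0)\nabla f(x_k)=q_k(A)\nabla f(x_0)-\sum_{j<k}B_{kj}(A)\,q_j(0)\epsilon_j .$$
Let $\mathcal E=\sum_kq_k(0)^2\,\mathbb E\|\nabla f(x_k)\|^2$. Martingale orthogonality and the choice of $M_j$ give
$$\mathcal E\le\max_\Sigma K\cdot\|\nabla f(x_0)\|^2+\tfrac12\mathcal E .$$
By Jensen's inequality, $\mathbb E\|\nabla f(\hat x)\|^2\le\mathcal E/K(0)$. ∎

We now estimate $K$ and $B$ for the exactly orthonormal polynomials. By continuity, a small enough perturbation in step 1 changes the resulting bounds only by constant factors. Recall that $K(z)$ is the maximum of $|q(z)|^2$ over polynomials of degree at most $\tau$ with $\int_{\mathbb D_2}|q|^2W=1$. Put $\delta=\tau^{-1/2}$.

**Local bound.** Let $\lambda\in\Sigma$ and $|1-z/\lambda|\le\frac12$. For such a polynomial $q$, the function
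$$t\mapsto|q(t)|^2\exp\big(-\tau|1-t/\lambda|^2+\tau|t-z|^2/\lambda^2\big)$$
is subharmonic, because the exponent is affine. Average it over the disk $|t-z|\le\delta\lambda$, which lies in $\mathbb D_2$, and use $W(t)\ge e^{-\tau|1-t/\lambda|^2}$. We obtain
$$K(z)\,e^{-\tau|1-z/\lambda|^2}\le\frac{e\tau}{\pi\lambda^2}\le\frac\tau{\lambda^2}.\tag{4.5}$$
An eigenvalue $\lambda'$ attaining $D(z)$ satisfies $|1-z/\lambda'|\le\frac12$ and $\lambda'\ge\lambda/3$. Applying (4.5) with $\lambda'$ gives $K(z)W(z)\le9\tau/\lambda^2$.

**Batch sizes.** By orthonormality, $\|B(\lambda)\|_F^2=\int_{\mathbb D_2}F_\lambda W$, where
$$F_\lambda(z)=\sum_k\Big|\frac{q_k(z)-q_k(\lambda)}{1-z/\lambda}\Big|^2\le\frac{2K(z)+2K(\lambda)}{|1-z/\lambda|^2}.$$
We split the integral into three regions.

- On $|1-z/\lambda|\le\delta$, subharmonicity of $F_\lambda$ and (4.5) on the boundary give $F_\lambda\le C\tau^2/\lambda^2$. This region contributes at most $C\tau$.
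- On $\delta\le|1-z/\lambda|\le\frac12$, we have $F_\lambda W\le20\tau/|z-\lambda|^2$. This contributes at most $C\tau\log\tau$.
- Elsewhere, $F_\lambda W\le8KW+2\tau/|z-\lambda|^2$. Since $\int KW=\tau+1$, this contributes at most $C\tau\log\kappa$.

Thus one run uses at most $C(1+\sigma^2)n\tau\log(\kappa\tau)$ calls.

**Contraction.** We use the Ohsawa–Takegoshi theorem [18] in the following form. If $\psi$ is subharmonic on $\mathbb D_8$ and $\psi(0)>-\infty$, there is a holomorphic $\Phi$ on $\mathbb D_8$ with $\Phi(0)=1$ and $\int_{\mathbb D_8}|\Phi|^2e^{-\psi}\le Ce^{-\psi(0)}$.

Apply it with $\psi=\tau V$. Since $V\le\min(D^2,\frac14)$,
$$\int_{\mathbb D_2}|\Phi|^2W\le Ce^{-\tau\Gamma},\qquad \int_{\mathbb D_8}|\Phi|^2\le Ce^{\tau/4-\tau\Gamma}.$$
Let $q$ be the Taylor polynomial of $\Phi$ of degree $\tau$. Orthogonality of monomials gives $\int_{\mathbb D_2}|\Phi-q|^2\le16^{-\tau}\int_{\mathbb D_8}|\Phi|^2$. Hence $\int_{\mathbb D_2}|q|^2W\le Ce^{-\tau\Gamma}$ while $q(0)=1$. It follows that $K(0)\ge ce^{\tau\Gamma}$.

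By (4.5), $\max_\Sigma K\le\tau\kappa^2$. Lemma 4.3 therefore gives
$$\mathbb E\|\hat x-x^\star\|^2\le C\tau\kappa^4e^{-\tau\Gamma}\|x_0-x^\star\|^2 .$$
Take $\tau=\lceil C_1\Gamma^{-1}\log\kappa\rceil$ with a large absolute constant $C_1$. Since $\Gamma\ge c/\kappa$, the factor above is at most $\frac12$, and $\log\tau\le C\log\kappa$. Repeating the run $\lceil\log_2(1/\varepsilon)\rceil$ times proves Theorem 2.2. ∎

### 4.4 Proof of Theorem 2.3

The next lemma is the converse of Lemma 4.1. It combines Moser's logarithmic estimate [16] with capacity cutoffs. We keep the notation of Lemma 4.2.

**Lemma 4.4.** *Let $s'<s''\le\log4$, and put*
$$\ell=s''-s',\qquad \Delta=\phi(s'')-\phi(s'),\qquad \delta=e^{\phi(s'')/2}.$$
*Assume $\ell\ge4$ and $\delta\le1/(4\ell)$. Let $n'$ count the points $\lambda\in\Sigma$ with $s'<\log\lambda<s''$. Then, for $0<\alpha\le\pi/2$,*
$$\alpha\Big(\Delta-\frac{\alpha\ell}\pi\Big)+\Delta\sin\alpha\cos\alpha\le C+\frac{\pi n'\cos^2\alpha}{\log(1/(2\ell\delta))}.\tag{4.6}$$

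*Proof.* Work on the cylinder with coordinates $z=e^{s+i\theta}$, where $s'<s<s''$ and $|\theta|\le\pi$. There $V\le\delta^2$, so $V$ is harmonic on $\{D>\delta\}$. It is also positive on this set. Indeed, $D$ is nondecreasing in $|\theta|$, so each point of the set is joined within it to the negative axis, where $V\ge\Gamma$. Every point with $D\le\delta$ is at distance less than $2\delta$ from some $(\log\lambda,0)$.

Put $\varphi=\log V$, so that $\operatorname{div}\nabla\varphi=-|\nabla\varphi|^2$ on $\{D>\delta\}$. Let $\Psi$ be Lipschitz with compact support in this set. Multiplying by $\Psi^2$ and integrating by parts gives
$$\int|\Psi\nabla\varphi-\nabla\Psi|^2=\int|\nabla\Psi|^2 .\tag{4.7}$$

Set $h=1/\ell$, $\gamma=\alpha/(\pi-h)$ and $\psi(\theta)=\cos\big(\gamma(\pi-\max(|\theta|,h))\big)$. Direct integration gives
$$\gamma\int_{|\theta|\ge h}\psi^2\,d\theta=\alpha+\sin\alpha\cos\alpha,\qquad \int(\psi')^2\,d\theta=\gamma(\alpha-\sin\alpha\cos\alpha).$$

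Let $\chi_0(s)$ equal $1$ on $[s'+2,s''-2]$, vanish outside $[s'+1,s''-1]$, and be linear in between. For each of the $n'$ eigenvalues, let $\chi_\lambda$ vanish within distance $2\delta$ of $(\log\lambda,0)$ and equal $1$ beyond distance $h$. In between, let it be linear in the logarithm of the distance. Then $\int|\nabla\chi_\lambda|^2=2\pi/\log(h/(2\delta))$.

Take $\Psi=\psi\cdot\min(\chi_0,\min_\lambda\chi_\lambda)$. For $|\theta|\ge h$, all $\chi_\lambda$ equal $1$. For $|\theta|\le h$, we have $\psi=\cos\alpha$. Hence
$$\int|\nabla\Psi|^2\le\gamma\ell(\alpha-\sin\alpha\cos\alpha)+4\pi+\frac{2\pi n'\cos^2\alpha}{\log(1/(2\ell\delta))}.\tag{4.8}$$

For the left side of (4.7), consider the core region $s'+2\le s\le s''-2$, $|\theta|\ge h$. Since $2\delta\le h/2$, the function $V$ is positive and harmonic on the disk of radius $|\theta|/4$ about each core point. Thus $|\nabla\varphi|\le8/|\theta|$, and so
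$$|\varphi(s,\theta)-\phi(s)|\le8\log(\pi/|\theta|).$$
The right side is integrable in $\theta$. On the core we also have $\Psi=\psi$ and $\partial_s\Psi=0$. Using the Lipschitz bound for $\phi$, the left side of (4.7) is therefore at least
$$\int_{\rm core}\psi^2\varphi_s^2\ge\int_{\rm core}\psi^2(2\gamma\varphi_s-\gamma^2)\ge(\alpha+\sin\alpha\cos\alpha)(2\Delta-\gamma\ell)-C .$$
Combine this with (4.8) and $\gamma\ell\le\alpha\ell/\pi+1$ to obtain (4.6). ∎

**Lemma 4.5.** *The function $G_\beta$ is convex and decreasing, and*
$$\frac4{\pi w}\le G_\beta(w)\le\frac\pi w,\qquad G_\beta(tw)\le\frac{G_\beta(w)}t\quad(0<t\le1).\tag{4.9}$$
*Moreover, $\Theta(\beta)$ is nondecreasing and $\Theta(\beta)/\beta$ is nonincreasing, so $\Theta$ is continuous. Its limits are $\Theta(0+)=8/(9\pi^2)$ and $\Theta(\infty)=2/9$.*

*Proof.* The first claim holds because $\tan$ is convex and increasing on $(0,\pi/2)$. With $x=\pi/(2+\beta w)$, we have $wG_\beta(w)=(\pi-2x)\tan x/x$. The logarithmic derivative of this expression in $x$ is
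$$\frac2{\sin2x}-\frac{\pi}{x(\pi-2x)}\le0,$$
because $\sin v\ge v(\pi-v)/\pi$ on $[0,\pi]$. So $wG_\beta(w)$ is nondecreasing in $\beta w$, with limits $4/\pi$ and $\pi$. This gives (4.9) and the monotonicity of $\Theta$. Since $G_\beta(w)/\beta$ decreases in $\beta$, the ratio $\Theta(\beta)/\beta$ is nonincreasing.

By Cauchy–Schwarz, $\int_0^1(y/w)\,dy\ge\frac49/\int_0^1w$, with equality for $w=\frac32\sqrt y$. This and dominated convergence give the limit at zero, as well as $\Theta\le2/9$. For any $\eta>0$,
$$G_\beta(w)\ge G_\beta(w+\eta)\ge\frac{\eta G_\beta(\eta)}{w+\eta},$$
and $\eta G_\beta(\eta)\to\pi$ as $\beta\to\infty$. Hence $\Theta(\infty)\ge2/(9(1+\eta))$. Let $\eta\to0$. ∎

We now prove the theorem. Write $S=\log\kappa$, $Y=\log T$ and $X=S-2Y=\beta Y$. The hypotheses give
$$S=o(Y^2),\qquad \log S=o(Y),\qquad \log S=o(X).$$
The claim is $n_\star=(1+o(1))\Theta(\beta)Y^2/\beta$. Note that $Y^2/\beta=Y^3/X$ tends to infinity and is eventually at most $S^3$.

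Fix an integer $J\ge16$ and put $\eta=J^{-1/2}$. We first take the limit with $J$ fixed, and then let $J\to\infty$.

**Sufficiency.** Choose a profile $w$ whose value is within $\eta$ of $\Theta(\beta)$. Let $\tilde w_i$ be its average on $[(i-1)/J,i/J]$, and put $w_i=(1-2\eta)\tilde w_i+\eta$. Then $\eta\le w_i\le J$ and $J^{-1}\sum_iw_i\le1-\eta$. Jensen's inequality and (4.9) give
$$\frac1{2\pi J}\sum_{i=1}^J\frac iJG_\beta(w_i)\le\frac{\Theta(\beta)+\eta}{1-2\eta}+\frac1{2\eta J}\le\Theta(\beta)+C\eta .\tag{4.10}$$

Define
$$\Delta=\frac YJ+2\log S,\qquad \gamma_i=\frac1{2+\beta w_i},\qquad r_0=L,\qquad r_i=r_{i-1}e^{-\Delta/\gamma_i}.$$
Then $\log(r_0/r_J)\le J\Delta(2+(1-\eta)\beta)=S-\eta X+o(X)$, so eventually $r_J\ge\mu$. Also $1/\gamma_i\le JS/Y$, which is $o(Y)$ and eventually at most $S$.

Apply Lemma 4.1 on each $[r_i,r_{i-1}]$ with exponent $\gamma_i$ and radius $\delta_i=e^{-i\Delta/2}$. Let $\Sigma$ be the union of the resulting sets and $\{L\}$. By (4.3) and (4.10), its size satisfies
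$$n\le1+\sum_{i=1}^J\frac{G_\beta(w_i)}{\pi\beta}(1+\Delta)\Big(\frac{i\Delta}2+\frac4{\gamma_i}\Big)\le(1+o(1))(\Theta(\beta)+C\eta)\frac{Y^2}\beta .$$

Let $u$ be subharmonic on $\mathbb C$ with $0\le u\le D^2$. Then $\bar u(r_0)\le4$, and (4.4) gives
$$\bar u(r_i)\le e^{-i\Delta}+28Se^{-\Delta}\,\bar u(r_{i-1}).$$
By induction, $\bar u(r_i)\le4(29S)^ie^{-i\Delta}$. In particular, $u(0)\le4(29/S)^J/T$.

Lemma 2.1 with uniform $\rho$ therefore applies with $\mathcal I=8n\sigma^{-2}(29/S)^J/T$. We have $n=O(S^3)$, $(1+\sigma^2)/\sigma^2\le2S^2$ and $J\ge16$. Thus eventually
$$N_{1/2}\ge N^G_{1/2}\ge(1+\sigma^2)T .$$

**Necessity.** Suppose $N_{1/2}(\Sigma,\sigma)\ge(1+\sigma^2)T$ and $|\Sigma|=n$. We may assume $n\le S^3$, since otherwise there is nothing to prove. Rescale so that $\max\Sigma=1$. Theorem 2.2 gives $\Gamma\le CS^5/T$. By Lemma 4.2, eventually
$$\phi(-S-\log4)\le-Y+6\log S,\qquad \phi(\log4)\ge-C .$$

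Now put $\Delta=(Y-10\log S)/J$. By continuity and monotonicity, there are points $s_0>\dots>s_J$ in $[-S-\log4,\log4]$ with
$$\phi(s_i)=-4\log S-i\Delta .$$
Let $\ell_i=s_{i-1}-s_i$. Then $\sum_i\ell_i\le S+3$, and $\ell_i\ge\Delta/2\ge4$ by the Lipschitz bound. Lemma 4.4 applies on $[s_i,s_{i-1}]$ with $\delta_i=S^{-2}e^{-(i-1)\Delta/2}$, and
$$\log\frac1{2\ell_i\delta_i}\ge\frac{(i-1)\Delta}2 .$$

Taking $\alpha=\pi/2$ in (4.6) gives $\ell_i\ge2\Delta-C$. Define $w_i$ by
$$\ell_i=\Delta\big(2+\beta(w_i-2\eta)\big).$$
Since $J\beta\Delta=(1+o(1))X\to\infty$, eventually $w_i\ge\eta$. Since $\sum_i(\ell_i-2\Delta)\le X+20\log S+3$, eventually $J^{-1}\sum_iw_i\le1+3\eta$. In particular, $w_i\le2J$.

Next take $\alpha_i=\pi/(2+\beta w_i)\le\pi\Delta/\ell_i$. The first term of (4.6) is then nonnegative. With $t_i=\tan\alpha_i=G_\beta(w_i)/\beta$, the number $n_i$ of eigenvalues in the $i$th block satisfies
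$$n_i\ge\frac1\pi\big(\Delta t_i-C(1+t_i^2)\big)\log\frac1{2\ell_i\delta_i}.$$
By (4.9), $t_i$ is comparable to $Y/X$, with constants depending on $J$. Hence
$$\frac{1+t_i^2}{\Delta t_i}=O\Big(\frac X{Y^2}+\frac1X\Big)=o(1).$$
Summing over the blocks gives
$$n\ge(1-o(1))\frac{Y^2}\beta\cdot\frac1{2\pi J}\sum_{i=1}^J\frac{i-1}JG_\beta(w_i).$$

The step function with values $w_i/(1+3\eta)$ is admissible in the definition of $\Theta$. By (4.9),
$$\Theta(\beta)\le(1+3\eta)\Big(\frac1{2\pi J}\sum_{i=1}^J\frac{i-1}JG_\beta(w_i)+\frac1{2\eta J}\Big).$$
Consequently $n\ge(1-o(1))(\Theta(\beta)-C\eta)Y^2/\beta$.

Since $\Theta$ is bounded away from zero, letting $J\to\infty$ proves the formula. Sufficiency was proved for $N^G_{1/2}$ and necessity for $N_{1/2}\ge N^G_{1/2}$, so the formula holds for both. ∎

### 4.5 Proof of Corollary 3.1

We have $T_n\ge T$ if and only if $n\ge n_\star(T)$. Fix a small $\eta>0$.

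For part 1, take $Y=(1\pm\eta)(\frac92nS)^{1/3}$. The hypotheses of Theorem 2.3 hold and $\beta\to\infty$. Hence $n_\star=((1\pm\eta)^3+o(1))n$.

For part 2, the left side of the equation equals $\theta^2\Theta(\beta)/\beta$ with $\beta=\theta^{-1}-2$. By Lemma 4.5, it is continuous and strictly increasing from $0$ to $\infty$. Apply Theorem 2.3 with $Y=(\theta\pm\eta)S$.

For part 3, take $X=(1\pm\eta)S^3/(9\pi^2n)$. The hypotheses hold, $\beta\to0$, and $Y=(\frac12-o(1))S$. Hence $n_\star=((1\pm\eta)^{-1}+o(1))n$, and $T=\sqrt\kappa\,e^{-X/2}$.

In each case the two choices eventually bracket $T_n$. Letting $\eta\to0$ completes the proof. ∎

## 5. Conclusion

In unrestricted dimension and for $\sigma\ge1/\kappa$, the exponential rate of SHANG++ is optimal up to a constant on quadratics with $O(\log^3\kappa)$ known eigenvalues and Gaussian noise. With fewer eigenvalues it can be improved, and Theorem 2.3 gives the sharp trade-off in its stated range.

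Algorithm 1 is a complexity result: it requires the spectrum and stores all past batch gradients. We do not know whether its cost is attainable when only $n$, $\mu$, $L$ and $\sigma$ are known. We also leave open the factor $\log\log\kappa$ between Theorem 2.1 and Corollary 3.1.
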